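\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bb}{\mathbf b}
\newcommand{\bi}{\beta_{\rm inf}}
\newcommand{\Sp}{\mathcal S_+^{p-1}}

\begin{document}

\title{A short proof of the convergence rate in single-index\\ extreme value index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extreme value index (EVI) measures the heaviness of a tail. Yoshida (2022) estimates a single-index EVI by penalized splines, and his main theorem gives a rate of convergence that does not depend on the number of covariates. We give a short and elementary proof of this rate. The estimator is rounded to a lattice, and one exponential moment bound is summed over the lattice. No preliminary consistency result, Hessian analysis or empirical process theory is needed. The theorem is false as printed, so we prove a corrected statement, and we give a counterexample for each point that is changed.
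\end{abstract}

{\it Keywords: Extreme value index; Pareto-type model; Peak over threshold; Penalized spline; Risk bound; Single index model}

{\it MSC codes: 62G08, 62G20, 62G32}

\section{Introduction}

The probability of a very large observation from a heavy-tailed distribution is governed by the extreme value index (EVI). Hill (1975) estimated it from the logarithmic excesses over a high threshold. Wang and Tsai (2009) extended this peak over threshold method to an EVI that is log-linear in the covariates. The single index model (Ichimura 1993) allows an unknown link function instead, and Yu and Ruppert (2002) fitted it by penalized splines in mean regression.

Yoshida (2022), cited below as [Y], combined these approaches. Let $\tau_n$ be the probability of exceeding the threshold, $\lambda$ the smoothing parameter, $m$ the order of the penalty and $\bi$ the second-order parameter. The main result, Theorem 2 of [Y], bounds the mean squared error of the fitted log-EVI by a constant times
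\begin{equation}\label{rate}
r_n=\frac1{n\tau_n}\Big(\frac{\lambda}{\tau_n}\Big)^{-1/(2m)}+\frac{\lambda}{\tau_n}+\tau_n^{2\bi}.
\end{equation}
The argument there first treats consistency, using a covering and Bernstein's inequality. It then expands the score and inverts a Hessian of growing dimension by means of eigenvalue and band matrix estimates. We know of no other proof for this estimator. Among neighbouring results, Kuchibhotla and Patra (2016) treat single-index least squares through bracketing entropy and empirical process inequalities. Huang and Su (2021) treat penalized splines through concavity of the likelihood, which is lost when the index is unknown.

The printed theorem is false, so it cannot be proved verbatim. We prove the rate (\ref{rate}) for the same unconstrained estimator and the same range of $\lambda$, with the following changes.
\begin{enumerate}
\item[(i)] The error is averaged over the covariate distribution of the exceedances. The marginal distribution may be used when the exceedance probabilities are comparable across covariate values. Otherwise the estimator can be inconsistent under it.
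\item[(ii)] The squared error is capped at one. Without a cap its expectation can be infinite for every $n$.
\item[(iii)] Two slips are corrected: a sign in the condition on the knots, and the exponent obtained by optimizing (\ref{rate}).
\item[(iv)] In one boundary case, the last term of (\ref{rate}) must use the largest exceedance probability instead of the average one.
\end{enumerate}
Items (i) and (iv) arise because exceedances of a constant threshold concentrate where the tail is heaviest. This phenomenon, and the difficulty it causes for semiparametric fits, was pointed out by Yang (2025).

Our proof uses the method of Barron and Cover (1991), in the form due to Li (1999), which sums square roots of likelihood ratios over a countable set. Barron et al.\ (2008) and Chatterjee and Barron (2014) reach continuous parameters by random rounding. Brinda and Klusowski (2018) use Gaussian lattice sums to remove logarithmic factors. We add three observations about the present problem. The score equation makes deterministic rounding of the spline coefficients a second-order perturbation. The roughness penalty yields a Gaussian lattice sum whose logarithm gives the first term of (\ref{rate}). Finally, the index vector needs only a grid of polynomial size, so the non-convexity of the criterion plays no role. The only results we quote are textbook properties of $B$-splines.

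Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. Appendix A lists the facts on splines. The main proof consists of Appendix B and the first part of Appendix C.

\section{Single Index Model}

\subsection{Model setting}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R_+\times\mathcal X$, where $\mathcal X\subset\mathbb R^p$ and $p$ is fixed. Put $\Sp=\{\theta\in\mathbb R^p:\|\theta\|=1,\ \theta_1\ge0\}$. The model is
\[
P(Y>y\mid X=x)=y^{-1/\gamma(x)}L(y|x),\qquad -\log\gamma(x)=f_0(x)=\alpha_0(x^\top\theta_0),\qquad\theta_0\in\Sp .
\]
As in [Y], $L$ belongs to the class of Hall (1982):
\begin{equation}\label{hall}
L(y|x)=\ell_0(x)+\ell_1(x)y^{-\beta(x)}+\nu(y|x).
\end{equation}
Here $\ell_0,\ell_1,\beta$ are continuous and bounded, and $\ell_0,\beta$ have positive infima. Both $y^{\beta(x)}\nu(y|x)$ and $y\,\partial_y\nu(y|x)$ tend to zero uniformly in $x$ as $y\to\infty$.

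Let $w_n(x)$ be a deterministic threshold. The setting of [Y] is the special case of a constant $w_n$. With $P_X$ the law of $X$, define
\[
\pi_n(x)=P(Y>w_n(x)\mid X=x),\quad \tau_n=E[\pi_n(X)],\quad\bar\tau_n=\sup_x\pi_n(x),\quad dQ_n=\frac{\pi_n}{\tau_n}\,dP_X .
\]
Thus $Q_n$ is the law of $X$ given an exceedance.

\subsection{Estimation procedure}

Let $\mathcal S$ be the $K$-dimensional space of splines of order $d$ on $[a,b]$ with simple interior knots. Write $J(s)=\int_a^b\{s^{(m)}\}^2$. Let $\mathcal I=\{i:Y_i>w_n(X_i)\}$, $n_0=|\mathcal I|$ and $T_i=\log\{Y_i/w_n(X_i)\}$. The estimator $(\hat\alpha,\hat\theta)$ minimizes
\[
\ell_n(s,\theta)=\frac1n\sum_{i\in\mathcal I}\big\{T_i\,e^{s(X_i^\top\theta)}-s(X_i^\top\theta)\big\}+\frac\lambda2J(s)
\]
over $\mathcal S\times\Sp$. Any measurable rule based on the exceedances may be used to break ties, or to define the estimator when no minimizer exists. We write $\hat f(x)=\hat\alpha(x^\top\hat\theta)$ and use the loss
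\[
\rho_n(f)=\int\min\{1,(f-f_0)^2\}\,dQ_n .
\]

\noindent{\bf Remark 1.}
The cap can be moved from the loss to the fit. If $M\ge\max\{1,\|\alpha_0\|_\infty\}$ and $\hat f_M$ is $\hat f$ clipped to $[-M,M]$, then $\int(\hat f_M-f_0)^2dQ_n\le4M^2\rho_n(\hat f)$. Theorem \ref{main} therefore also bounds the ordinary mean squared error of $\hat f_M$.

\section{Asymptotic Theory}

The conditions are numbered as in [Y].
\begin{enumerate}
\item[(C1)] $X$ has compact support $\mathcal X$, on which its density is continuous and lies between two positive constants. Also $x^\top\theta\in[a,b]$ for all $x\in\mathcal X$ and $\theta\in\Sp$.
\item[(C2)] $1\le m<d$ and $\alpha_0\in\mathcal C^d[a,b]$.
\item[(C3)] $0<\bi\le\beta_*$, where $\beta_*=\inf_x\gamma(x)\beta(x)$.
\item[(C4)] $\inf_xw_n(x)\to\infty$, $\tau_n\to0$ and $n\tau_n\to\infty$.
\item[(C5)] The ratio of the largest to the smallest knot spacing is bounded. Moreover $K\to\infty$, $K(\log n)^2/(n\tau_n)\to0$ and $K^d\tau_n^{\bi}\to\infty$.
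\item[(C6)] $\lambda>0$, $\lambda/\tau_n\to0$ and $K(\lambda/\tau_n)^{1/(2m)}=O(1)$.
\end{enumerate}
In [Y] the last part of (C5) is printed as $K^d\tau_n^{-\bi}\to\infty$, which holds automatically. Its stated purpose is to make the spline bias $K^{-d}$ negligible against $\tau_n^{\bi}$, and the form above expresses this.

We call the threshold {\it balanced} if $c\tau_n\le\pi_n(x)\le C\tau_n$ for all $x$, with fixed $c,C>0$. An earlier arXiv version of [Y] assumed this. It holds when $w_n(x)$ is a conditional quantile. It fails for a constant threshold unless $\gamma$ is constant.

\begin{theorem}\label{main}
Under (C1)--(C6), a minimizer exists with probability tending to one whenever $r_n\to0$, and in all cases
\begin{equation}\label{general}
E[\rho_n(\hat f)]=O\Big(\frac1{n\tau_n}\Big(\frac{\lambda}{\tau_n}\Big)^{-1/(2m)}+\frac{\lambda}{\tau_n}+\bar\tau_n^{2\bi}\Big).
\end{equation}
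Suppose further that the threshold is balanced, or that it is constant and $\bi<\beta_*$. Then:
\begin{enumerate}
\item[(a)] $E[\rho_n(\hat f)]=O(r_n)$.
\item[(b)] If $\lambda/\tau_n\asymp(n\tau_n)^{-2m/(2m+1)}$, then $E[\rho_n(\hat f)]=O\big((n\tau_n)^{-2m/(2m+1)}+\tau_n^{2\bi}\big)$.
\item[(c)] If in addition $\tau_n\asymp n^{-m/\{m+(2m+1)\bi\}}$, then $E[\rho_n(\hat f)]=O\big(n^{-2\bi/(2\bi+1+\bi/m)}\big)$.
\end{enumerate}
For a balanced threshold, these bounds also hold with $P_X$ in place of $Q_n$.
\end{theorem}

Parts (a)--(c) correspond to the three assertions of Theorem 2 of [Y], with the same tuning. None of the exponents involves $p$. In (c), [Y] has $1/m$ where we have $\bi/m$. The printed rate follows from (c) when $\bi\le1$, and Section 4.3 shows that it is false when $\bi>1$.

In [Y], the rate for $\hat f$ is derived from rates for the two components. Here the deduction runs the other way. The next theorem also removes the cap, in probability.

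\begin{theorem}\label{parts}
Assume (C1)--(C6) and a balanced threshold.
\begin{enumerate}
\item[(a)] If $r_n=O(\lambda/\tau_n)$, then $\int(\hat f-f_0)^2dP_X=O_P(r_n)$.
\item[(b)] Let $U=\{x^\top\theta_0:x\in\operatorname{int}\mathcal X\}$. Suppose that $\theta_{0,1}>0$ and that $\alpha_0'$ is not identically zero on $U$. Then, for every compact $I\subset U$,
\[
E\|\hat\theta-\theta_0\|^2+E\int_I\min\{1,(\hat\alpha-\alpha_0)^2\}\,dz=O(r_n).
\]
\end{enumerate}
\end{theorem}

The optimal tuning of Theorem \ref{main}(c) gives $r_n\asymp\lambda/\tau_n\asymp\tau_n^{2\bi}$. Part (a) then applies, and part (b) gives the bound $O((n\tau_n)^{-1}+\tau_n^{2\bi})$ stated for the index vector in Theorem 1 of [Y]. We do not claim that bound for other tunings. Section 4.2 shows that it fails under (C1)--(C6) alone.

\section{Counterexamples}

Throughout this section $X$ is uniform on $[0,1]^2$, $\theta_0=(1,0)^\top$ and $[a,b]=[-2,2]$. In Sections 4.1--4.3 the response is exactly Pareto, that is, $L(y|x)=1$ for $y\ge1$. Then $\beta$ is arbitrary, and (C3) holds strictly for any $\bi$. Except in Section 4.3 we take
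\[
m=2,\quad d=4,\quad\bi=1,\quad\tau_n\asymp n^{-2/7},\quad K\asymp n^{1/7},\quad\lambda=n^{-6/7}.
\]
These choices satisfy (C4)--(C6) with either sign in (C5), and $r_n\asymp n^{-4/7}\asymp\tau_n^2$.

\subsection{Effect of a constant threshold}

Let $w_n=n^{2/7}$. Take two smooth nonnegative links that vanish on $[0,1/4]$, agree on $[0,1/2]$, are at least $\log4$ on $[1/2,1]$, and differ by one on $[3/4,1]$. Both give $\tau_n\asymp1/w_n$. Generate both samples as $Y_i=U_i^{-\gamma(X_i)}$, from the same covariates and the same uniform variables $U_i$.

With probability at least $1-2nw_n^{-4}=1-2n^{-1/7}$, neither sample has an exceedance with $x_1>1/2$. The two estimates then coincide. Since $\min\{1,u^2\}+\min\{1,(u-1)^2\}\ge1/2$, the two capped risks under $P_X$ add up to at least $1/8-o(1)$. For one of the links, therefore, the risk under $P_X$ does not tend to zero. The step of [Y] that overlooks this is its Lemma 2, which claims a lower bound of order $\tau_n$ for the Hessian but verifies only upper bounds.

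\subsection{Effect of small numbers of exceedances}

Let $\alpha_0=0$ and $w_n=n^{2/7}$, so that the threshold is balanced and $Q_n=P_X$. The event $\mathcal I=\{1,2\}$ has positive probability. On it, a linear $s$ can minimize both summands of $\ell_n$ at zero penalty. Hence every minimizer gives an affine $\hat f$ with $\hat f(X_i)=-\log T_i$ for $i=1,2$, and
\[
\int\hat f^2dP_X\ge\frac{\|\nabla\hat f\|^2}{12}\ge\frac{\log^2(T_1/T_2)}{12\|X_1-X_2\|^2}.
\]
The responses are independent of the covariates, and $E\|X_1-X_2\|^{-2}=\infty$ in the plane. The uncapped risk is thus infinite for every $n\ge2$.

The spline coefficients then have infinite second moment too. Moreover, the law of the data does not depend on $\theta_0$. So this example also refutes both parts of Theorem 1 of [Y].

\subsection{Effect of the number of knots}

Let $\alpha_0(z)=z^d$ and $w_n(x)=\tau_n^{-\gamma(x)}$, so that $Q_n=P_X$. Take $\tau_n$ and $\lambda$ as in Theorem \ref{main}(c). For fixed $x_2$, the function $x_1\mapsto x_1^d-\hat f(x)$ consists of at most $K$ monic polynomial pieces of degree $d$. Its absolute value is below $h^d$ only within distance $h$ of one of their at most $dK$ complex roots. The choice $h=1/(4dK)$ gives, for every sample,
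\[
\rho_n(\hat f)\ge\tfrac12(4dK)^{-2d}.
\]
The printed (C5) allows $K\asymp\log n$, which rules out any polynomial rate. The corrected (C5) and (C6) allow $K^d\asymp\tau_n^{-\bi}\log n$, and then $\rho_n(\hat f)\ge c\,\tau_n^{2\bi}/(\log n)^2$. Hence the exponent in Theorem \ref{main}(c) cannot be improved.

\subsection{Effect of equality in (C3)}

Let $\alpha_0(z)=z$ and $L(y|x)=(1+y^{-1/\gamma(x)})/2$ for $y\ge1$, so that $\beta_*=\bi=1$. Take a constant threshold and put $v(z)=w_n^{-\exp(z)}$. For fixed $k>0$ we have $\int_0^1v^k\asymp w_n^{-k}/\log w_n$. Thus $\bar\tau_n\asymp1/w_n\asymp\tau_n\log n$.

Given $X_i=x$ and an exceedance, the mean of $T_i$ is $e^{-f_n(x)}$, where
\[
f_n(x)=\alpha_n(x_1),\qquad\alpha_n=\alpha_0-\log\frac{1+v/2}{1+v}.
\]
The links $\alpha_n$ are bounded in $\mathcal C^d[a,b]$. With $f_n$ in place of $f_0$, property (\ref{tail}) of Appendix B holds with $\delta_n=0$. The bound (\ref{master}) of Appendix C then shows that the capped risk of $\hat f$ about $f_n$ is $O(\tau_n^2)$. On the other hand, $f_n-f_0\to0$ uniformly and
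\[
\int(f_n-f_0)^2dQ_n\asymp\int_0^1v^3\Big/\int_0^1v\asymp\bar\tau_n^2 .
\]
Therefore $E[\rho_n(\hat f)]\asymp\bar\tau_n^2\asymp r_n(\log n)^2$. In this case (\ref{general}) is sharp, and $\bar\tau_n$ cannot be replaced by $\tau_n$.

\section{Conclusion}

The dimension-free rate of the single-index EVI estimator follows from an exponential moment bound, a Gaussian sum and a rounding step. With a constant threshold, the guarantee concerns the covariate values at which exceedances occur. A balanced threshold extends it to the whole covariate distribution. Such a threshold depends on the unknown tail, and we have not studied the effect of estimating it from the same sample.

\subsection*{Appendix A: $B$-spline basis}

From now on $n$ is large, and $c,C$ are positive constants that do not depend on $n$. Let $t_1\le\dots\le t_{K+d}$ be the knots, with $a$ and $b$ each repeated $d$ times. Let $\psi_j^{[k]}$ be the $B$-spline of order $k$ supported on $[t_j,t_{j+k}]$, and put $s_\bb=\sum_{j=1}^Kb_j\psi_j^{[d]}$. The scaling of the basis does not affect $\hat\alpha$. We use the following facts for knots as in (C5).
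\begin{enumerate}
\item[(S1)] The $\psi_j^{[d]}$ are nonnegative and sum to one. For $1\le k<d$, with $b_j^{(0)}=b_j$,
\[
s_\bb^{(k)}=\sum_{j=k+1}^Kb_j^{(k)}\psi_j^{[d-k]},\qquad b_j^{(k)}=(d-k)\frac{b_j^{(k-1)}-b_{j-1}^{(k-1)}}{t_{j+d-k}-t_j}
\]
(de Boor 2001, Chapters IX and X). Each denominator is of order $1/K$.
\item[(S2)] $\int_a^b\{s_\bb^{(k)}\}^2\asymp K^{-1}\sum_{j>k}\{b_j^{(k)}\}^2$ for $0\le k<d$. This is the $L_2$ stability of the basis (DeVore and Lorentz 1993, Chapter 5).
\item[(S3)] Some $s_*\in\mathcal S$ has $\|s_*-\alpha_0\|_\infty\le CK^{-d}$ and $J(s_*)\le C$, where $C$ depends on $\alpha_0$ only through a bound on its $\mathcal C^d$ norm (Schumaker 2007, Section 6.4).
\end{enumerate}
By (S1), $b_j^{(m)}$ is a linear combination of $b_{j-m},\dots,b_j$ with coefficients $O(K^m)$, and the coefficient of $b_j$ is at least $cK^m$. So there are linear forms $l_j$ such that
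\begin{equation}\label{pen}
cK^{2m-1}\sum_{j>m}\{b_j-l_j(b_1,\dots,b_{j-1})\}^2\le J(s_\bb)\le CK^{2m}\|\bb\|_\infty^2 .
\end{equation}
Also, if $z_1,\dots,z_m\in[a,b]$ are at least $h$ apart, with $0<h\le1$, then
\begin{equation}\label{interp}
\|s\|_\infty\le Ch^{1-m}\big\{\max_j|s(z_j)|+J(s)^{1/2}\big\},\qquad s\in\mathcal S .
\end{equation}
Indeed, $s$ is within $CJ(s)^{1/2}$ of its Taylor polynomial of degree $m-1$ at $a$, and Lagrange's formula at the $z_j$ bounds that polynomial.

\subsection*{Appendix B: Technical lemmas}

Put
\[
N=n\tau_n,\qquad\mu=\lambda/\tau_n,\qquad D=\mu^{-1/(2m)},\qquad\varepsilon=(K/N)^{1/2}.
\]
Then $K\le CD$ by (C6), and $n^{-1/2}\le\varepsilon\le1$ by (C5). We assume $D\le N$. Otherwise $r_n>1$, and the risk bounds of Theorem \ref{main} are trivial.

Let $Z_i=e^{f_0(X_i)}T_i$. Given $X_i=x$ and $i\in\mathcal I$, its survival function and density are
\[
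e^{-t}\frac{L(y|x)}{L(w|x)}\qquad\text{and}\qquad g_x(t)=e^{-t}\,\frac{L(y|x)-\gamma(x)y\,\partial_yL(y|x)}{L(w|x)},
\]
where $w=w_n(x)$ and $y=we^{\gamma(x)t}$. By (\ref{hall}), uniformly in $x$ and $t\ge0$, the first ratio is $1+O(w^{-\beta(x)})$ and the second is $1+o(1)$. Moreover $w^{-\beta(x)}\le C\pi_n(x)^{\gamma(x)\beta(x)}$. In particular,
\begin{equation}\label{tail}
|g_x(t)-e^{-t}|\le\eta_ne^{-3t/4},\qquad\Big|\int_0^\infty tg_x(t)\,dt-1\Big|\le\delta_n,
\end{equation}
with $\eta_n\to0$ and $\delta_n=C\bar\tau_n^{\beta_*}$. The lemmas use nothing else about the tail.

For a function $f$, put $u_i=f(X_i)-f_0(X_i)$. With $f_{s,\theta}(x)=s(x^\top\theta)$, define
\[
\Lambda(f)=\sum_{i\in\mathcal I}\{Z_i(e^{u_i}-1)-u_i\},\qquad H(s,\theta)=\Lambda(f_{s,\theta})+\tfrac12N\mu J(s).
\]
Since $H-n\ell_n$ does not depend on $(s,\theta)$, the estimator minimizes $H$.

\begin{lemma}\label{moment}
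For every fixed measurable $f$,
\[
E\exp\{N\rho_n(f)/18-\Lambda(f)/2\}\le\exp(3N\delta_n^2).
\]
If $\|f-f_0\|_\infty\le h\le1$, then also $E|\Lambda(f)|\le C(Nh^2+N\delta_n^2+1)$.
\end{lemma}

\begin{proof}
Replacing $g_x$ by $e^{-t}$ and calling the difference $R$, we have
\[
F_x(u):=\int_0^\infty e^{u/2-t(e^u-1)/2}g_x(t)\,dt=\frac1{\cosh(u/2)}+R(u).
\]
The first term is at most $1-\min\{1,u^2\}/9$, because $\cosh(u/2)\ge1+u^2/8$. By (\ref{tail}), $|R|\le2\eta_n$ on $\mathbb R$ and $|R''|\le C\eta_n$ on $[-1,1]$, while $R(0)=0$ and $|R'(0)|\le\delta_n/2$. Since $\delta_n|u|/2\le u^2/36+3\delta_n^2$, it follows that
\[
F_x(u)\le1-\min\{1,u^2\}/18+3\delta_n^2\qquad\text{for all }u\text{ and }x.
\]
By independence, $Ee^{-\Lambda(f)/2}\le[1+\tau_n\{3\delta_n^2-\rho_n(f)/18\}]^n$, which gives the first claim.

For the second claim, given $i\in\mathcal I$, the $i$th summand of $\Lambda(f)$ has mean $O(h^2+\delta_n^2)$ and second moment $O(h^2)$. Hence $E|\Lambda(f)|\le CN(h^2+\delta_n^2)+C(Nh^2)^{1/2}$.
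\end{proof}

The next lemma is deliberately crude. Only the logarithm of its bound enters the rate.

\begin{lemma}\label{crude}
There are a constant $A>0$ and an event $G$ with $P(G^c)\le C/N$ on which a minimizer exists and the coefficients of every minimizer satisfy $\|\hat\bb\|_\infty\le n^A$.
\end{lemma}

\begin{proof}
Let $G$ be the event that
\begin{enumerate}
\item[(a)] $n_0\ge mp$;
\item[(b)] $n^{-2}\le T_i\le n^2$ for all $i\in\mathcal I$;
\item[(c)] each $X_i$ is at distance at least $n^{-p-2}$ from the affine hull of any $p$ others.
\end{enumerate}
By Chebyshev's inequality, (a) fails with probability $O(1/N)$. By (\ref{tail}), $T_i$ has bounded conditional density and mean, so (b) fails with probability $O(1/n)$. Since $X$ has bounded density and support, (c) fails with probability $O(n^{p+1}n^{-p-2})$.

Work on $G$, and let $\ell_n(s,\theta)\le\ell_n(0,\theta_0)$. The inequality $Te^y-y\ge|y|-2/T$ gives
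\[
\sum_{i\in\mathcal I}|s(X_i^\top\theta)|+\tfrac12N\mu J(s)\le\sum_{i\in\mathcal I}(T_i+2/T_i)\le3n^3 .
\]
As $\mu\ge n^{-2m}$, both $J(s)$ and these values of $s$ are bounded by a fixed power of $n$.

By (c), the $p$ edge vectors from one $X_i$ to any $p$ others have determinant at least $n^{-p(p+2)}$ in absolute value. Their entries are bounded, so their least singular value is at least $cn^{-p(p+2)}$. Hence any $p+1$ of the numbers $X_i^\top\theta$ have range at least $h=c'n^{-p(p+2)}$. Sort those with $i\in\mathcal I$, and apply (\ref{interp}) to the ones of rank $1,p+1,\dots,(m-1)p+1$. This bounds $\|s\|_\infty$, and by (S2) the coefficients of $s$, by a fixed power of $n$. The sublevel set is therefore compact, and it contains all minimizers.
\end{proof}

Let $\mathcal L=\{s_\bb:\bb\in\varepsilon\mathbb Z^K,\ \|\bb\|_\infty\le n^A\}$. Let $\Theta\subset\Sp$ be an $n^{-A-3}$-net of $\Sp$ with at most $n^C$ points. Both sets are deterministic.

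\begin{lemma}\label{sum}
$\displaystyle\sum_{(s,\theta)\in\mathcal L\times\Theta}e^{-N\mu J(s)/8}\le e^{C(D+\log n)}$.
\end{lemma}

\begin{proof}
Write $b_j=\varepsilon k_j$. Since $N\varepsilon^2=K$, (\ref{pen}) gives
\[
N\mu J(s_\bb)/8\ge\sigma^2\sum_{j>m}\{k_j-l_j(k_1,\dots,k_{j-1})\}^2,\qquad\sigma=c(K/D)^m .
\]
For every real $z$, comparison with the integral gives $\sum_{k\in\mathbb Z}e^{-\sigma^2(k-z)^2}\le1+\sqrt\pi/\sigma$. Sum over $k_K,k_{K-1},\dots,k_{m+1}$ in this order. There are at most $n^C$ choices of $(k_1,\dots,k_m,\theta)$, so the total is at most
\[
n^C\{1+C(D/K)^m\}^K\le n^C(1+C'D/K)^{mK}\le n^Ce^{C'mD}.\qedhere
\]
\end{proof}

\begin{lemma}\label{round}
On $G$ there is $(\tilde s,\tilde\theta)\in\mathcal L\times\Theta$ such that, with $\tilde f=f_{\tilde s,\tilde\theta}$,
\[
\|\tilde f-\hat f\|_\infty\le2\varepsilon,\qquad\mu J(\tilde s-\hat\alpha)\le C\varepsilon^2,\qquad H(\tilde s,\tilde\theta)\le H(\hat\alpha,\hat\theta)+C(n_0+N)\varepsilon^2 .
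\]
\end{lemma}

\begin{proof}
Round each coefficient of $\hat\alpha$ toward zero to a multiple of $\varepsilon$, and let $\tilde\theta$ be a point of $\Theta$ nearest to $\hat\theta$. The spline $\xi=\tilde s-\hat\alpha$ satisfies $\|\xi\|_\infty\le\varepsilon$ by (S1), and $\mu J(\xi)\le C\varepsilon^2$ by (\ref{pen}) and (C6). Since $\|\tilde s'\|_\infty\le CKn^A$,
\[
|\tilde f(x)-\hat f(x)-\xi(x^\top\hat\theta)|=|\tilde s(x^\top\tilde\theta)-\tilde s(x^\top\hat\theta)|\le1/n\le\varepsilon .
\]
This proves the first two claims.

Put $W_i=T_ie^{\hat f(X_i)}>0$. As $\hat\alpha$ minimizes $H(\cdot,\hat\theta)$ over the linear space $\mathcal S$,
\[
\sum_{i\in\mathcal I}(W_i-1)s(X_i^\top\hat\theta)+N\mu\int_a^b\hat\alpha^{(m)}s^{(m)}=0\qquad\text{for all }s\in\mathcal S .
\]
The choice $s=1$ gives $\sum_{i\in\mathcal I}W_i=n_0$. With $v_i=\tilde f(X_i)-\hat f(X_i)$, the choice $s=\xi$ gives
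\[
H(\tilde s,\tilde\theta)-H(\hat\alpha,\hat\theta)=\sum_{i\in\mathcal I}W_i(e^{v_i}-1-v_i)+\sum_{i\in\mathcal I}(W_i-1)\{v_i-\xi(X_i^\top\hat\theta)\}+\tfrac12N\mu J(\xi).
\]
The three terms are at most $Cn_0\varepsilon^2$, $2n_0/n\le2n_0\varepsilon^2$ and $CN\varepsilon^2$, respectively.
\end{proof}

\subsection*{Appendix C: Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Existence follows from Lemma \ref{crude}. Define
\[
V=\sum_{(s,\theta)\in\mathcal L\times\Theta}\exp\Big\{\frac{N\rho_n(f_{s,\theta})}{18}+\frac{N\mu J(s)}8-\frac{H(s,\theta)}2\Big\}.
\]
Jensen's inequality and Lemmas \ref{moment} and \ref{sum} give
\[
E\log(1+V)\le\log(1+EV)\le C(N\delta_n^2+D+\log n).
\]
On $G$, the sum $V$ is at least its term at $(\tilde s,\tilde\theta)$, and $H(\hat\alpha,\hat\theta)\le H(s_*,\theta_0)$. By Lemma \ref{round},
\[
\frac{N\rho_n(\tilde f)}{18}+\frac{N\mu J(\tilde s)}8\le\log(1+V)+\tfrac12|H(s_*,\theta_0)|+C(n_0+N)\varepsilon^2 .
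\]
The same lemma gives $\rho_n(\hat f)+\mu J(\hat\alpha)\le2\rho_n(\tilde f)+2\mu J(\tilde s)+C\varepsilon^2$. By (S3) and Lemma \ref{moment},
\[
E|H(s_*,\theta_0)|\le C(NK^{-2d}+N\delta_n^2+1+N\mu).
\]
Take expectations, using $En_0=N$ and $N\varepsilon^2=K\le CD$. On $G^c$ use $\rho_n\le1$. The result is
\begin{equation}\label{master}
E[\rho_n(\hat f)]+\mu E[J(\hat\alpha)1_G]\le C\Big(\frac{D+\log n}N+\mu+K^{-2d}+\delta_n^2\Big).
\end{equation}
So far the target has entered only through (\ref{tail}) and a bound on the $\mathcal C^d$ norm of its link.

It remains to compare the terms. By (C5), $K^{-2d}\le\tau_n^{2\bi}$. Hence $n=N/\tau_n\le N^{1+d/\bi}$ and $\log n\le C\log N$. Since $D/N+\mu=D/N+D^{-2m}\ge N^{-2m/(2m+1)}$, the term $(\log n)/N$ is absorbed. This proves (\ref{general}).

For (a) we need $\delta_n\le C\tau_n^{\bi}$, which is immediate for a balanced threshold. For a constant threshold, put $\bar\gamma=\max\gamma$ and $\gamma'=\bar\gamma\bi/\beta_*<\bar\gamma$. The set $\{\gamma>\gamma'\}$ has positive probability, so $\tau_n\ge cw_n^{-1/\gamma'}$. Therefore
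\[
\bar\tau_n^{\beta_*}\le Cw_n^{-\beta_*/\bar\gamma}=Cw_n^{-\bi/\gamma'}\le C'\tau_n^{\bi}.
\]
Parts (b) and (c) follow by substitution. For a balanced threshold, $P_X\le CQ_n$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{parts}]
Put $u=\hat f-f_0$ and $\Delta=\int\min\{1,u^2\}\,dP_X$, so that $E\Delta=O(r_n)$.

(a) Here $r_n\to0$, and (\ref{master}) gives $J(\hat\alpha)=O_P(1)$. With probability tending to one, $P_X(|u|\le1)\ge1/2$. The density of $X^\top\theta$ is bounded uniformly in $\theta$, so the set $\{z:|\hat\alpha(z)|\le1+\|\alpha_0\|_\infty\}$ then has Lebesgue measure at least $c$. It thus contains $m$ points that are $c/(4m)$ apart, and (\ref{interp}) gives $\|\hat\alpha\|_\infty=O_P(1)$. Finally, $\int u^2dP_X\le\max\{1,\|u\|_\infty^2\}\Delta$.

(b) Choose a ball $B(x_0,2h)\subset\mathcal X$ on which $|\alpha_0'(x^\top\theta_0)|\ge c$. The sine of the angle between $\hat\theta$ and $\theta_0$ is
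\[
\omega=\tfrac12\|\hat\theta-\theta_0\|\,\|\hat\theta+\theta_0\|\ge\tfrac12\theta_{0,1}\|\hat\theta-\theta_0\| .
\]
If $\omega>0$, take a unit vector $v\perp\hat\theta$ with $v^\top\theta_0=\omega$. The function $\hat f$ is constant in the direction $v$, so $|u(x+hv)-u(x)|\ge ch\omega$ on $B(x_0,h)$. Thus
\[
\min\{1,u(x)^2\}+\min\{1,u(x+hv)^2\}\ge c'\omega^2
\]
on that ball. Integration gives $\|\hat\theta-\theta_0\|^2\le C\Delta$. Since $\alpha_0$ is Lipschitz, it follows that
\[
\int\min\{1,(\hat\alpha-\alpha_0)^2(x^\top\hat\theta)\}\,dP_X(x)\le C\Delta .
\]
By compactness there is $h'>0$ such that each $z\in I$ equals $x^\top\theta_0$ for some $x$ with $B(x,h')\subset\mathcal X$. If $\|\hat\theta-\theta_0\|$ is below a small constant, the hyperplane $\{y:y^\top\hat\theta=z\}$ passes within $h'/2$ of this $x$. The density of $x^\top\hat\theta$ under $P_X$ is then bounded below on $I$, and $\int_I\min\{1,(\hat\alpha-\alpha_0)^2\}\le C\Delta$. Otherwise $\Delta\ge c$, and the same bound is trivial. Taking expectations completes the proof.
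\end{proof}

\end{document}
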